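# Regularized Neural Fisher Discriminant Analysis: The Optimal Approximation Exponent in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Fisher Discriminant Analysis (NFDA) seeks the two-layer network whose embedding has the largest ratio of between-class to within-class scatter. For ReLU networks this problem is degenerate without regularization, and the known exact methods take time exponential in the dimension. We determine how well the regularized problem can be approximated in time polynomial in all parameters. For $n$ points in the unit ball of $\mathbb R^d$ at mutual distance at least $\delta$, Fisher's linear method on a random hidden layer comes within a factor $\tilde O(d\,n\min\{n,1/\delta\})$ of the best network of any width, for any number of classes. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm improves the exponent of $n$ at any inverse polynomial separation, even if it may lose an arbitrary power of $d$. We also obtain the optimal exponent for training two-layer ReLU networks with weight decay. That problem is hard to approximate within $n^{1-\varepsilon}$, where the previously known hardness factor was about $1.006$.

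## 1. Introduction

In this work, we ask how close a polynomial-time algorithm can come to the optimal neural network embedding of a labeled dataset. Bartan & Pilanci (2022) introduced NFDA as an extension of Fisher's Linear Discriminant Analysis (FLDA). For ReLU activation, they reduce it to FLDA on features lifted by all activation patterns of the data. There can be $n^{\Theta(d)}$ patterns, so their experiments sample patterns at random and add a ridge penalty. Their theorems cover neither modification.

Both modifications matter. Without a penalty, a wide ReLU network maps each class to a single point, and the Fisher ratio is infinite for every labeling. Without sampling, the running time is polynomial only in fixed dimension. This leaves two questions. How much does sampling lose against the best regularized network? Could another polynomial-time method lose substantially less?

We answer these questions with upper and lower bounds whose exponents match. Suppose that the data lie in the unit ball at mutual distance at least $n^{-\gamma}$, and write $\bar\gamma=\min\{\gamma,1\}$. For all constants $\gamma,\varepsilon,C>0$, the approximation factors are as follows.

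| Objective | Achieved by a random hidden layer | Impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$ |
|---|---|---|
| Regularized Fisher criterion | $\tilde O(d\,n^{1+\bar\gamma})$ | $d^C n^{1+\bar\gamma-\varepsilon}$ |
| Squared loss with weight decay | $\tilde O(\sqrt d\,n^{(1+\bar\gamma)/2})$ | $d^C n^{(1+\bar\gamma)/2-\varepsilon}$ |

The upper bounds make no distributional assumption, and the hidden layer is drawn without looking at the labels. The lower bounds apply to every polynomial-time method, including convex relaxations and gradient-based training. Thus learning the first layer cannot improve the worst-case exponent. We do not determine the optimal dependence on $d$.

### 1.1. Related Work

Pilanci & Ergen (2020) gave an exact convex program for two-layer ReLU networks with weight decay, and Sahiner et al. (2021) treated vector outputs. Both are exponential in the rank of the data. For sampled patterns, Kim & Pilanci (2024) proved an $O(\sqrt{\log n})$ approximation under assumptions that include Gaussian data. The cone decompositions of Mishkin et al. (2022) give data-dependent guarantees. Becchetti et al. (2026) bound the number of random neurons needed to interpolate separated data.

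Bach (2017) isolated the search for a best single neuron as the main computational obstacle and noted its hardness for threshold units. The closest result to ours is due to Wang & Pilanci (2023). They proved that ReLU training with weight decay is NP-hard to approximate within $\sqrt{84/83}$, and gave approximation algorithms under geometric conditions on the data. To our knowledge, no superconstant hardness factor was known at unrestricted width.

Our proofs borrow several ideas. The upper bound uses the translation argument for exponential sums of Borwein & Erdélyi (2000), which Erdélyi et al. (2020) applied to kernel approximation. We need a version whose constant is independent of the dimension. The lower bound starts from the coloring gap of Feige & Kilian (1998). It uses randomized graph products (Berman & Schnitger, 1992), linear combinations of constraints (Guruswami & Raghavendra, 2009), and moment matching along a hidden direction (Diakonikolas et al., 2017). Håstad & Venkatesh (2004) found a related square-root threshold for linear equations modulo two.

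### 1.2. Notation

We write $(t)_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the Euclidean norm, the Frobenius norm and the semidefinite order. The samples $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$, satisfy
$$\|x_i\|\le1,\qquad \|x_i-x_j\|\ge\delta\quad(i\ne j),\qquad 0<\delta\le1 .$$
Their labels are $y_i\in\{0,\dots,K-1\}$, and class $k$ has $n_k\ge1$ samples. We set $L=\log(2n/\delta)$, and $\tilde O$ hides powers of $L$. The letters $C,c$ denote positive constants that may change from line to line.

## 2. Preliminaries

### 2.1. Neural Fisher Discriminant Analysis

We include biases by appending a constant to each sample, as in the two spirals experiment of Bartan & Pilanci (2022). A neuron is a vector $h=(w,b)\in\mathbb R^{d+1}$, and its activation vector is
$$v(h)=\big((w^Tx_i+b)_+\big)_{i=1}^n .$$
A network $\theta=(W_1,W_2)$ of width $m$ has neurons $h_1,\dots,h_m$ as the rows of $W_1$, and second layer $W_2\in\mathbb R^{m\times(K-1)}$. Its outputs $f(x_i)$ are the rows of $HW_2$, where $H=[v(h_1)\ \cdots\ v(h_m)]$.

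Let $\mu_k$ be the mean output on class $k$ and $\mu$ the overall mean. The scatter matrices are
$$S_W=\frac1n\sum_i(f(x_i)-\mu_{y_i})(f(x_i)-\mu_{y_i})^T,\qquad S_B=\sum_k\frac{n_k}{n}(\mu_k-\mu)(\mu_k-\mu)^T .$$
The unregularized criterion is $\det S_B/\det S_W$. To see that it is degenerate, project the samples injectively onto a line and interpolate the class indicators by piecewise linear functions. This gives $S_W=0$ and $S_B\succ0$.

### 2.2. Regularization

Define $\Omega(\theta)=\|W_1\|_F^2\,W_2^TW_2$. For $\beta>0$, the regularized NFDA problem is
$$J^*=\sup_\theta J(\theta),\qquad J(\theta)=\left(\frac{\det S_B}{\det(S_W+\beta\,\Omega(\theta))}\right)^{1/(K-1)}. \tag{1}$$
The supremum is over all widths, and $J(\theta)=0$ if $S_B$ is singular.

When $\|W_1\|_F=1$, this is the usual ridge-regularized Fisher criterion for the hidden features. The factor $\|W_1\|_F^2$ prevents a network from avoiding the penalty by rescaling its layers. For $K=2$, $\Omega$ is the square of the weight decay penalty after the layers are balanced, since
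$$\inf_{s>0}\tfrac12\big(\|sW_1\|_F^2+\|W_2/s\|_F^2\big)=\|W_1\|_F\|W_2\|_F. \tag{2}$$

An algorithm *approximates $J^*$ within a factor $r$* if, with probability at least $2/3$, it returns a number in $[J^*/r,J^*]$ or a network with such a value. We use the analogous definition for minimization.

## 3. Regularized NFDA for Binary Class Problems

Algorithm 1 draws Gaussian directions and applies ridge-regularized FLDA to the resulting neurons. About half of the neurons receive Gaussian biases. The others are anchored, meaning that their hyperplanes pass through a sample. For sufficiently large absolute constants $C_0,C_1,C_2$, chosen in this order, its parameters are
$$B=C_0\sqrt L,\qquad D=C_1dL^2,\qquad R=C_2\,dL^4\,n\min\{n,1/\delta\}. \tag{3}$$

> **Algorithm 1** Regularized NFDA with a random hidden layer
>
> **Input:** Samples $x_i$, labels $y_i$, coefficient $\beta>0$
>
> 1. Draw $P=\lceil4R\log(10n)\rceil$ independent neurons $h=(g,b)$ with $g\sim\mathcal N(0,I_d)$. With probability $1/2$, take $b\sim\mathcal N(0,B^2)$. Otherwise take $b=-g^Tx_i$ for a uniform $i\in[n]$.
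> 2. Replace each neuron with $\|h\|^2>D$ by zero. Call the resulting first layer $\bar W_1$.
> 3. Form the class means $\bar\mu_k\in\mathbb R^P$ and the within-class scatter $\bar S_W$ of the hidden features.
> 4. Solve $(\bar S_W+\beta\|\bar W_1\|_F^2I)\,\bar W_2=[\bar\mu_1-\bar\mu_0\ \cdots\ \bar\mu_{K-1}-\bar\mu_0]$.
>
> **Output:** $\bar\theta=(\bar W_1,\bar W_2)$

**Theorem 3.1** (Approximability of binary NFDA)**.** *Let $K=2$.*

*(a) Algorithm 1 runs in polynomial time. With probability at least $9/10$, its output satisfies $J(\bar\theta)\ge J^*/R$.*

*(b) Fix $\gamma,\varepsilon>0$ and a rational $\beta>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm approximates $J^*$ within $n^{1+\bar\gamma-\varepsilon}$. This holds even for balanced classes with $\delta\ge n^{-\gamma}$ and $d\le n^\varepsilon$.*

For $\gamma\ge1$ and a suitable input value of $\beta$, the proof shows that it is hard to distinguish $J^*\ge n^{1-\varepsilon}$ from $J^*\le1/n$. We outline the two arguments here and give complete proofs in the appendix.

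**Upper bound:** We compare $\nu^Tv(h)$ at an arbitrary neuron with its root mean square at a random neuron, for all $\nu\in\mathbb R^n$ at once. A Fourier transform in the bias turns it into a sum of $n$ exponentials in the direction. Such sums form a translation invariant space of dimension at most $n$, so replacing an arbitrary direction by a Gaussian one costs a factor $O(\sqrt n)$. Only frequencies up to about $1/\delta$ matter. Summing over them costs $\tilde O(\delta^{-1/2})$ with Gaussian biases and $\tilde O(\sqrt n)$ with anchored biases.

**Lower bound:** We encode a graph by many short parallel segments. Each segment carries a constant number of samples, labeled so that the classes have equal moments up to a high order. A neuron detects a difference between the classes on a segment only if its hyperplane cuts that segment.

A coloring with few colors gives a small family of hyperplanes that cut all segments at the correct position. If the graph has no large independent set, every hyperplane behaves essentially like a random one. It cuts about $1+n\delta$ segments, and their contributions cancel down to about $1+\sqrt{n\delta}$. The squared ratio between the two cases is $n^2/(1+n\delta)\asymp n\min\{n,1/\delta\}$.

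## 4. Regularized NFDA for Multiclass Problems

For $K>2$, the determinant couples the output coordinates. Approximating each coordinate separately does not control the matrix $\Omega$. We therefore compare networks in the semidefinite order.

**Theorem 4.1** (Simulation by a random hidden layer)**.** *With probability at least $9/10$, the layer $\bar W_1$ of Algorithm 1 has the following property. For every two-layer ReLU network $\theta$, of any width and output dimension, there is a network $\theta'=(\bar W_1,W_2')$ with the same outputs on all samples and*
$$\Omega(\theta')\preceq R\,\Omega(\theta).$$

A single draw therefore serves all labelings and all values of $\beta$. When $\delta\ge1/n$, the proof uses only the neurons with Gaussian biases.

**Theorem 4.2** (Approximability of multiclass NFDA)**.** *Theorem 3.1(a) holds for every $K$, with the same factor $R$ and with $K$ part of the input. Theorem 3.1(b) holds for every fixed $K\ge2$.*

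The hard datasets match the moments of all $K$ classes on each segment. The gap then appears in all $K-1$ discriminant directions, so it survives the root in (1).

## 5. Training with Weight Decay

The same arguments apply to the standard training problem at unrestricted width,
$$p^*=\inf_\theta\ \mathcal L(HW_2)+\frac\lambda2\big(\|W_1\|_F^2+\|W_2\|_F^2\big),\qquad\lambda>0. \tag{4}$$
Let $\bar H$ be the activation matrix of $\bar W_1$.

**Theorem 5.1** (Approximability of training with weight decay)**.**

*(a) On the event of Theorem 4.1, for every nonnegative convex loss $\mathcal L$ and every $\lambda>0$, the convex problem*
$$\min_{W_2}\ \mathcal L(\bar HW_2)+\lambda\|\bar W_1\|_F\|W_2\|_F \tag{5}$$
*has value in $[p^*,\sqrt R\,p^*]$. Balancing the layers turns its solution into a network with that objective value in (4).*

*(b) Fix $\gamma,\varepsilon>0$. Take the mean squared loss with scalar labels in $\{0,1\}$, and let $\lambda$ be part of the input. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm approximates $p^*$ within $n^{(1+\bar\gamma)/2-\varepsilon}$, even when $\delta\ge n^{-\gamma}$ and $d\le n^\varepsilon$.*

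For scalar outputs, the convex program of Pilanci & Ergen (2020), restricted to the activation patterns of our sampled neurons, can represent every network in (5) at no greater cost. It therefore also attains the optimal exponent.

## 6. Conclusion

We have identified the optimal polynomial-time approximation exponent for regularized ReLU NFDA, and for two-layer training with weight decay, at every inverse polynomial separation. Random neurons followed by a convex fit of the second layer attain it. These are worst-case statements about the training objective, and they leave room for much better performance on structured data. It remains open whether an algorithm that uses the labels to choose its neurons can remove the factor $d$ from (3) at every separation.

## References

Bach, F. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18, 2017.

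Bartan, B. and Pilanci, M. Neural Fisher discriminant analysis: Optimal neural network embeddings in polynomial time. In *ICML*, 2022.

Becchetti, L., Russo, M., and Skorupinski, R. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

Berman, P. and Schnitger, G. On the complexity of approximating the independent set problem. *Information and Computation*, 96, 1992.

Borwein, P. and Erdélyi, T. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen*, 316, 2000.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

Erdélyi, T., Musco, C., and Musco, C. Fourier sparse leverage scores and approximate kernel learning. In *NeurIPS*, 2020.

Feige, U. and Kilian, J. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57, 1998.

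Guruswami, V. and Raghavendra, P. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39, 2009.

Håstad, J. and Venkatesh, S. On the advantage over a random assignment. *Random Structures & Algorithms*, 25, 2004.

Kim, S. and Pilanci, M. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. In *ICML*, 2024.

Mishkin, A., Sahiner, A., and Pilanci, M. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. In *ICML*, 2022.

Pilanci, M. and Ergen, T. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. In *ICML*, 2020.

Sahiner, A., Ergen, T., Pauly, J., and Pilanci, M. Vector-output ReLU neural network problems are copositive programs: Convex analysis of two layer networks and polynomial-time algorithms. In *ICLR*, 2021.

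Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Wang, Y. and Pilanci, M. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. arXiv preprint, 2023.

## A. Proofs

Besides Bernstein's inequality, we use two published results.

**Matrix Chernoff bound** (Tropp, 2012). Let $X_j$ be independent positive semidefinite $n\times n$ matrices of operator norm at most $a$, with $\sum_j\mathbb EX_j\succeq sI$. Then $\sum_jX_j\succeq(s/2)I$ with probability at least $1-ne^{-s/(8a)}$.

**Coloring gap** (Feige & Kilian, 1998). For every fixed $0<\epsilon<1/2$, it is NP-hard under randomized polynomial-time reductions to distinguish $N$-vertex graphs with chromatic number $\chi\le N^\epsilon$ from those with independence number $\alpha\le N^\epsilon$.

### A.1. The Random Hidden Layer

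**Lemma A.1** (Exponential sums)**.** *Let $p(z)=\sum_{j=1}^n\nu_je^{\mathrm iz^Ta_j}$ with arbitrary $a_j\in\mathbb R^d$, and let $g\sim\mathcal N(0,I_d)$. For every $w\in\mathbb R^d$,*
$$|p(w)|^2\le n\,e^{\|w\|^2/2}\,\mathbb E|p(g)|^2 .$$

*Proof.* Let $\phi$ be the density of $\mathcal N(0,I_d/2)$, and let $\mathcal V\subset L^2(\phi)$ be the span of the $n$ exponentials. Take an orthonormal basis $(q_j)$ of $\mathcal V$ and put $\tau=\sum_j|q_j|^2$. Then $\int\tau\phi\le n$, and $|q(z)|^2\le\tau(z)\|q\|_{L^2(\phi)}^2$ for all $q\in\mathcal V$.

The space $\mathcal V$ is translation invariant, so we may take $q=p(\cdot+w-z)$. For every $z$, this gives
$$|p(w)|^2\le\tau(z)A(w-z),\qquad A(u):=\int|p(z'+u)|^2\phi(z')\,dz'.$$
Take square roots, multiply by $\sqrt{\phi(z)\phi(w-z)}$, and integrate. By Cauchy–Schwarz,
$$|p(w)|\int\sqrt{\phi(z)\phi(w-z)}\,dz\le\sqrt n\,\Big(\int A\phi\Big)^{1/2}.$$
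The integral on the left equals $e^{-\|w\|^2/4}$. Since $\phi*\phi$ is the standard Gaussian density, $\int A\phi=\mathbb E|p(g)|^2$. ∎

Let $\Gamma=\mathbb E\,v(h)v(h)^T$, where $h$ is drawn as in step 1 of Algorithm 1.

**Lemma A.2** (Domination of a single neuron)**.** *We have $\Gamma\succeq e^{-CL}I$. Moreover, for every $h\in\mathbb R^{d+1}$,*
$$v(h)v(h)^T\preceq\rho\,\|h\|^2\,\Gamma,\qquad \rho=CL^2n\min\{n,1/\delta\}.$$

*Proof.* Fix $\nu\in\mathbb R^n$ and let $F(w,b)=\nu^Tv(w,b)$. Let $Q_1$ and $Q_2$ be the expectations of $F^2$ under Gaussian and anchored biases, respectively. Then $Q:=\nu^T\Gamma\nu=(Q_1+Q_2)/2$. By homogeneity, the second claim reduces to $F(w,b)^2\le\rho Q$ for $\|(w,b)\|\le1$.

**Affine part.** Put $s_0=\sum_i\nu_i$ and $s_1=\sum_i\nu_ix_i$. We have $F(g,b)-F(-g,-b)=g^Ts_1+bs_0$. Taking second moments under Gaussian biases gives
$$\|s_1\|^2+B^2s_0^2\le4Q_1. \tag{6}$$
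Define
$$\Lambda_r(t)=(r-|t|)_+=(t+r)_+-2(t)_++(t-r)_+$$
and
$$F_r(w,b)=\sum_i\nu_i\Lambda_r(w^Tx_i+b)=F(w,b+r)-2F(w,b)+F(w,b-r). \tag{7}$$
For $|t|\le2$ we have $(t)_+=(t+2-\Lambda_2(t))/2$. Hence, for $\|(w,b)\|\le1$,
$$|F(w,b)|\le C\sqrt{Q_1}+|F_2(w,b)|. \tag{8}$$

**Fourier transform.** The transform of $\Lambda_r$ is $\hat\Lambda_r(\omega)=4\sin^2(r\omega/2)/\omega^2$. Let $p(z)=\sum_j\nu_je^{\mathrm iz^Tx_j}$, and define $G\ge0$ by
$$G(\omega)^2=\mathbb E|p(\omega g)|^2=\sum_{i,j}\nu_i\nu_je^{-\omega^2\|x_i-x_j\|^2/2}.$$
Fourier inversion gives
$$F_r(w,b)=\frac1{2\pi}\int\hat\Lambda_r(\omega)e^{\mathrm i\omega b}p(\omega w)\,d\omega .$$
Lemma A.1, applied to $z\mapsto p(\omega z)$, now shows that
$$|F_2(w,b)|\le\sqrt n\int_0^\infty\hat\Lambda_2G\,d\omega\qquad(\|w\|\le1). \tag{9}$$
Plancherel's theorem gives
$$E_r:=\mathbb E_g\int_{\mathbb R}F_r(g,b)^2\,db=\frac1\pi\int_0^\infty\hat\Lambda_r^2G^2\,d\omega<\infty. \tag{10}$$

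**High frequencies.** Let $T=\sqrt{2\log(2n)}/\delta>1.6$. For $\omega\ge T$, every off-diagonal entry of the matrix defining $G^2$ is at most $1/(2n)$. Thus $\|\nu\|^2/2\le G(\omega)^2\le3\|\nu\|^2/2$. Since $\int_T^{2T}\sin^2\omega\,d\omega\ge(T-1)/2\ge T/6$, we get
$$\int_T^{2T}\hat\Lambda_2G\ge c\|\nu\|/T,\qquad\int_{2T}^\infty\hat\Lambda_2G\le C\|\nu\|/T.$$
Set $I_0=\int_0^{2T}\hat\Lambda_2G$. These estimates, (8)–(10) and Cauchy–Schwarz imply
$$F(w,b)^2\le C(Q_1+nI_0^2),\qquad I_0^2\le CTE_2,\qquad\|\nu\|^2\le CT^3E_2. \tag{11}$$
It remains to bound $I_0$ in two ways.

**Gaussian biases.** Split the integral defining $E_2$ at $|b|=B$, where $B\ge2$. The density of $\mathcal N(0,B^2)$ is at least $c/B$ on $[-B-2,B+2]$. By (7), the part with $|b|\le B$ is at most $CBQ_1$.

For the other part, use $F_2(g,b)^2\le\|\nu\|^2\sum_i\Lambda_2(g^Tx_i+b)^2$. The $i$th term vanishes on $|b|>B$ unless $|g^Tx_i|>B-2$. Together with (11), this yields
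$$E_2\le CBQ_1+CnT^3e^{-(B-2)^2/2}E_2 .$$
The constants here do not depend on $C_0$, and $nT^3\le e^{CL}$. For large $C_0$, the last term is therefore at most $E_2/2$. We conclude that
$$E_2\le C\sqrt L\,Q_1,\qquad I_0^2\le C(L/\delta)\,Q_1. \tag{12}$$
By (11), we also have $\|\nu\|^2\le e^{CL}Q$, which proves the first claim.

**Anchored biases.** Let $0<r\le1$ and fix $g$. The function $b\mapsto F(g,b)$ is piecewise affine with breakpoints among $b_i=-g^Tx_i$. The function $F_r(g,\cdot)$ vanishes outside distance $r$ of these points. By (7),
$$\int F_r(g,b)^2\,db\le16\int_{\mathcal Z}F(g,b)^2\,db,\qquad\mathcal Z=\bigcup_i[b_i-2r,b_i+2r].$$
Between consecutive points $b_i$, the set $\mathcal Z$ has measure at most $4r$, and $F^2$ is at most the sum of its two endpoint values. To the left of all $b_i$ we have $F=0$. To the right, $F$ has slope $s_0$. Therefore
$$\int_{\mathcal Z}F(g,b)^2\,db\le Cr\Big(\sum_iF(g,b_i)^2+s_0^2\Big).$$
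Taking expectations and using (6) gives $E_r\le Cr(nQ_2+s_0^2)\le CrnQ$.

On $[1/r,2/r]$ we have $\hat\Lambda_2(\omega)\le4/\omega^2\le5\hat\Lambda_r(\omega)$. By Cauchy–Schwarz and (10),
$$\Big(\int_{1/r}^{2/r}\hat\Lambda_2G\Big)^2\le CE_r/r\le CnQ .$$
At most $CL$ such intervals cover $[1,2T]$. The interval $[0,1]$ contributes at most $\sqrt{\pi E_2}$ to $I_0$, and this is bounded by (12). Hence $I_0^2\le CL^2nQ$. Combining this with (11) and (12) proves the lemma. ∎

*Proof of Theorem 4.1.* We first control the truncation. The variable $\|h\|^2$ is stochastically dominated by $CL$ times a chi-squared variable with $d+1$ degrees of freedom. For large $C_1$, it follows that
$$\Pr(\|h\|^2>D)\le e^{-cC_1dL},\qquad\mathbb E\|h\|^4\le Cd^2L^2.$$
Since $\rho\le e^{CL}$, Cauchy–Schwarz gives $\mathbb E[\|h\|^2\mathbb 1\{\|h\|^2>D\}]\le1/(2\rho)$ for large $C_1$. By Lemma A.2, each truncated neuron $\bar h_j$ then satisfies
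$$\mathbb E\,v(\bar h_j)v(\bar h_j)^T\succeq\Gamma/2,\qquad v(\bar h_j)v(\bar h_j)^T\preceq\rho D\,\Gamma .$$

Choose $C_2$ so that $R\ge\max\{1,4\rho D\}$. Apply the matrix Chernoff bound after conjugating by $\Gamma^{-1/2}$. It gives $\bar H\bar H^T\succeq P\Gamma/4$ with probability at least $1-ne^{-P/(16\rho D)}\ge9/10$. Also, $\|\bar W_1\|_F^2\le PD$.

On this event, take any network $\theta$ and sum Lemma A.2 over its neurons:
$$HH^T\preceq\rho\|W_1\|_F^2\,\Gamma\preceq a\,\bar H\bar H^T,\qquad a:=R\,\frac{\|W_1\|_F^2}{\|\bar W_1\|_F^2}.$$
Let $V=\bar H^T(\bar H\bar H^T)^{-1}H$. Then $\bar HV=H$ and
$$VV^T\preceq a\,\bar H^T(\bar H\bar H^T)^{-1}\bar H\preceq aI.$$
The choice $W_2'=VW_2$ preserves the outputs and satisfies $W_2'^TW_2'\preceq aW_2^TW_2$. This is the stated inequality. ∎

### A.2. The Hard Datasets

**Lemma A.3** (From graphs to datasets)**.** *Fix integers $K,t\ge2$ and $\ell\ge1$. For sufficiently large $N$, set*
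$$q=K^{t+1},\quad M=N^t,\quad\eta=N^{-\ell},\quad\Theta=M\min\{M,1/\eta\},\quad\kappa=\eta N^2/\sqrt\Theta .$$
*There is a randomized polynomial-time map from $N$-vertex graphs to rational datasets in the unit ball, with $K$ balanced classes, $n=qM$, $d\le N^2$ and separation at least $\eta/N$, that has the following properties.*

*(i) If $\chi\le N^{1/t}$, some network with $\|W_1\|_F\|W_2\|_F\le N^3/\eta$ maps class $0$ to zero and class $a$ to the $a$th unit vector of $\mathbb R^{K-1}$, for $1\le a<K$.*

*(ii) If $\alpha\le N^{1/t}$, then with probability at least $0.99$, the mean activations of every neuron $h$ on any two classes differ by at most $\kappa\|h\|$.*

*Proof.* Constants in this proof may depend on $K,t,\ell$. Put $k=t+1$.

**Labels.** For $0\le s<q$, let $y(s)$ be the sum of the base-$K$ digits of $s$, modulo $K$. This is Prouhet's partition. For classes $a\ne a'$, the signs $\sigma_s=\mathbb 1[y(s)=a]-\mathbb 1[y(s)=a']$ satisfy
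$$\sum_{s=0}^{q-1}\sigma_ss^i=0\qquad(0\le i<k). \tag{13}$$
Indeed, for each $K$th root of unity $\zeta\ne1$, the polynomial
$$\sum_s\zeta^{y(s)}X^s=\prod_{i=0}^{k-1}\sum_{j=0}^{K-1}\zeta^jX^{jK^i}$$
vanishes to order at least $k$ at $X=1$. The sequence $\sigma$ is a linear combination of the sequences $\zeta^{y(s)}$ with $\zeta\ne1$, which gives (13).

**Samples.** The coordinates consist of an index $0$, the pairs $(l,u)\in[t]\times[N]$, and $\lceil\log_2M\rceil$ tag coordinates. Thus $d\le CN$. Assign a distinct binary tag $\mathrm{bin}(j)$ to each $j\in[M]$.

Independently for each $j$, draw independent uniform vertices $u_1,\dots,u_t$. For each $l$, and each $u$ equal or adjacent to $u_l$, draw an independent coefficient $\xi_{l,u}$ distributed as $1$ plus a sum of $k$ independent uniform variables on $[0,1]$. Define $z_j\in\mathbb R^d$ by the following identity in $w$:
$$w^Tz_j=\sum_{l=1}^t\Big[\xi_{l,u_l}(w_0-w_{l,u_l})+\sum_{u\sim u_l}\xi_{l,u}w_{l,u}\Big]+w_{\rm tag}^T\mathrm{bin}(j). \tag{14}$$

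Segment $j$ consists of the points $z_j+s\eta e_0$, for $0\le s<q$, with labels $y(s)$. Here $e_0$ is the unit vector of coordinate $0$. These points have norm at most $C\sqrt N$ and mutual distance at least $\eta$. The dataset is obtained by dividing them by $N$. We analyze the undivided points and address rounding at the end.

**Proof of (i).** Fix a proper coloring with $\chi$ colors. For each $\mathbf c\in[\chi]^t$, define $w^{\mathbf c}$ by
$$w^{\mathbf c}_0=1,\qquad w^{\mathbf c}_{l,u}=\mathbb 1[u\text{ has color }c_l],\qquad w^{\mathbf c}_{\rm tag}=0.$$
All terms of (14) are then nonnegative. If $\mathbf c$ lists the colors of $u_1,\dots,u_t$, they all vanish. Otherwise at least one of them is at least $1$.

Let $\mathbf t_a$ be the target of class $a$, and set
$$f(x)=\frac1\eta\sum_{\mathbf c\in[\chi]^t}\ \sum_{s=0}^{q-1}\mathbf t_{y(s)}\,\Lambda_\eta(x^Tw^{\mathbf c}-s\eta).$$
Since $q\eta\le1$, exactly one hat function is nonzero at each sample, and $f$ takes the required value there.

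This network has at most $3q\chi^t\le3qN$ neurons. To compensate for dividing the data by $N$, multiply their directions by $N$. Each row of $W_1$ then has squared norm at most $CN^3$, and each row of $W_2$ has norm at most $2/\eta$. Hence
$$\|W_1\|_F^2\|W_2\|_F^2\le CN^5/\eta^2\le N^6/\eta^2.$$

**Proof of (ii).** A neuron $(w,b)$ on the divided points acts as $(w/N,b)$ on the undivided ones. By homogeneity, it suffices to treat $\|h\|\le1$ on the undivided points. Fix such an $h=(w,b)$ and two classes. Segment $j$ contributes
$$Y_j=\sum_s\sigma_s(Z_j+s\eta w_0)_+,\qquad Z_j=w^Tz_j+b,$$
to the difference of the class sums. The $Y_j$ are independent. If $|Z_j|\ge q\eta|w_0|$, the activation is affine in $s$, and $Y_j=0$ by (13). Consequently $|Y_j|\le C\eta$ always, and we may assume $w_0\ne0$.

Call a vertex $u$ *good for $l$* if
$$|w_0-w_{l,u}|<|w_0|/2\quad\text{and}\quad|w_{l,u'}|<|w_0|/2\ \text{ for all }u'\sim u.$$
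A good vertex has $|w_{l,u}|>|w_0|/2$, so the good vertices for $l$ form an independent set. The probability that $u_l$ is good for every $l$ is therefore at most $(\alpha/N)^t\le N/M$.

For any other choice of vertices, some coefficient $\xi$ in (14) is multiplied by a number of absolute value at least $|w_0|/2$. Condition on the vertices and on all other coefficients. The density of $\xi$ is compactly supported and has $k-2$ continuous derivatives. Hence the conditional density $\psi$ of $Z_j$ satisfies
$$\|\psi^{(i)}\|_\infty\le C|w_0|^{-i-1}\qquad(0\le i\le k-2).$$
In particular, the conditional probability that $Y_j\ne0$ is at most $C\eta$.

Under the same conditioning, let $\Phi(r)=\mathbb E(Z_j+r)_+$. Then $\Phi''(r)=\psi(-r)$, so $\|\Phi^{(k)}\|_\infty\le C|w_0|^{1-k}$. Taylor's theorem and (13) bound the conditional mean of $Y_j$ by
$$\Big|\sum_s\sigma_s\Phi(s\eta w_0)\Big|\le C(\eta|w_0|)^k|w_0|^{1-k}\le C\eta^k\le C\eta/M .$$
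Combining the two kinds of vertex choices gives
$$|\mathbb EY_j|\le C\eta N/M,\qquad\mathbb EY_j^2\le C\eta^2(\eta+N/M).$$
By Bernstein's inequality, with probability at least $1-2e^{-r}$,
$$\Big|\sum_jY_j\Big|\le C\eta\Big(N+\sqrt{(M\eta+N)r}+r\Big).$$

The unit ball of $\mathbb R^{d+1}$ has an $(\eta/M)$-net of size at most $(3M/\eta)^{d+1}\le e^{CN\log N}$. As a function of $h$, the sum $\sum_jY_j$ is $CM\sqrt N$-Lipschitz, so moving to the net changes it by at most $C\eta\sqrt N$. Take $r$ to be a large multiple of $N\log N$, and apply a union bound over the net and all pairs of classes. With probability at least $0.99$,
$$\sup_{\|h\|\le1}\Big|\sum_jY_j\Big|\le C\eta\,(N\log N)\big(1+\sqrt{M\eta}\big). \tag{15}$$
Each class has $qM/K\ge M$ samples, and $(1+\sqrt{M\eta})/M\le2/\sqrt\Theta$. For large $N$, the difference of the class means is thus at most $\kappa$.

**Rounding.** Generate only the first $\lceil\log_2(M/\eta)\rceil$ bits of each uniform variable. The coefficients remain at least $1$, so (i), the norm bound and the separation are unaffected. Each point moves by at most $C\sqrt N\eta/M$. This changes the left side of (15) by at most $C\eta\sqrt N$, which its right side absorbs. ∎

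### A.3. Proofs of the Approximation Theorems

*Proof of Theorems 3.1 and 4.2.*

**Upper bound.** Let $S=\bar S_W+\beta\|\bar W_1\|_F^2I$, and let $\Delta$ be the right side of the system in step 4. The between-class scatter of the hidden features is $\Delta\Pi\Delta^T$, where the positive definite matrix $\Pi$ depends only on the class sizes. For the fixed first layer $\bar W_1$,
$$J^{K-1}=\det\Pi\cdot\frac{\det(W_2^T\Delta)^2}{\det(W_2^TSW_2)}\le\det\Pi\cdot\det(\Delta^TS^{-1}\Delta),$$
by Cauchy–Binet and Cauchy–Schwarz. The bound is attained at $W_2=S^{-1}\Delta$, so step 4 finds the best second layer.

Now take any $\theta$ with $J(\theta)>0$. The network $\theta'$ of Theorem 4.1 has the same scatter matrices, and
$$S_W+\beta\Omega(\theta')\preceq R\,(S_W+\beta\Omega(\theta)).$$
Therefore $J(\bar\theta)\ge J(\theta')\ge J(\theta)/R$.

The algorithm solves one linear system of polynomial size. Since $\Gamma\succeq e^{-CL}I$, keeping $O(L+\log d)$ bits of each sampled weight preserves $\bar H\bar H^T\succeq P\Gamma/8$ and $\|\bar W_1\|_F^2\le2PD$. This changes only $C_2$. For rational inputs, the running time is thus polynomial in the bit model as well.

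**Lower bound.** Choose an integer $t\ge\max\{3,13/\varepsilon,2/\gamma\}$ and put $\ell=\lfloor\gamma t\rfloor-1$. Apply Lemma A.3 to an instance of the coloring gap with $\epsilon=1/t$. The resulting dataset has $d\le N^2\le n^\varepsilon$ and separation at least $N^{-\lfloor\gamma t\rfloor}\ge n^{-\gamma}$.

If $\chi\le N^{1/t}$, the network in (i) has
$$S_W=0,\qquad S_B=\frac1KI-\frac1{K^2}\mathbf 1\mathbf 1^T\succeq\frac1{K^2}I,\qquad\Omega\preceq\frac{N^6}{\eta^2}I.$$
Thus $J^*\ge\eta^2/(\beta K^2N^6)$.

If $\alpha\le N^{1/t}$, consider the event in (ii). For any network and any $a\in\mathbb R^{K-1}$, two class means of $a^Tf$ differ by at most
$$\kappa\sum_j|(W_2a)_j|\,\|h_j\|\le\kappa\|W_1\|_F\|W_2a\|.$$
The quantity $a^TS_Ba$ is the variance of these class means. Hence $S_B\preceq\kappa^2\Omega$, and $J^*\le\kappa^2/\beta$.

We have $1/\eta\ge N^{\gamma t-2}$, and $n=qN^t$ with $q$ constant. For large $N$, the ratio of the two bounds on $J^*$ is therefore
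$$\frac{\Theta}{K^2N^{10}}\ge\frac{M^{1+\bar\gamma}}{K^2N^{12}}>\frac{n^{1+\bar\gamma}}{N^{13}}\ge n^{1+\bar\gamma-\varepsilon}. \tag{16}$$
An algorithm with the stated factor would decide the coloring gap with probability at least $0.99\cdot2/3>0.6$. After repetition, this gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

The gap (16) does not depend on $\beta$. Taking $\beta=n\kappa^2$ and $\gamma\ge1$ gives the two thresholds stated after Theorem 3.1. ∎

*Proof of Theorem 5.1.* For (a), take traces in Theorem 4.1. Every network can be replaced by one with first layer $\bar W_1$, the same loss, and
$$\|\bar W_1\|_F\|W_2'\|_F\le\sqrt R\,\|W_1\|_F\|W_2\|_F.$$
Since the loss is nonnegative, (2) shows that the value of (5) is at most $\sqrt R\,p^*$. Conversely, balancing the layers turns any point of (5) into a network with the same value in (4). If $W_2=0$, use the zero network.

For (b), use the preceding reduction with $K=2$ and a rational $\lambda\in[\kappa/16,\kappa/8]$. In case (i), interpolation and (2) give $p^*\le\lambda N^3/\eta$.

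In case (ii), suppose first that a network has $\|W_1\|_F\|W_2\|_F\le1/(2\kappa)$. Its class means differ by at most $1/2$, so its mean errors $r_0,r_1$ on the two classes satisfy $|r_0-r_1|\ge1/2$. Its loss is then at least
$$(r_0^2+r_1^2)/2\ge1/16\ge\lambda/(2\kappa).$$
Every other network has penalty at least $\lambda/(2\kappa)$. Thus $p^*\ge\lambda/(2\kappa)$.

The ratio between the two cases is $\eta/(2\kappa N^3)=\sqrt\Theta/(2N^5)$. This is the square root of the left side of (16), so it exceeds $n^{(1+\bar\gamma)/2-\varepsilon}$. ∎
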